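# Sharp asymptotic limits on improving saddlepoint Monte Carlo for multinomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be multinomial with $n$ trials, let $A$ be an integer matrix with $d$ rows, and suppose that only $Y=AX$ is observed. Saddlepoint Monte Carlo estimates the likelihood without bias from $N$ evaluations of a tilted characteristic function. For interior observations, and with a small defensive component in its proposal, its relative variance is $\{v+o(1)\}/(Nn^2)$, where $v$ depends on the model.

We ask by what factor this error can be reduced for all such models at once. Competitors know the saddlepoint and the tilted covariance, and otherwise see the model through $N$ adaptively chosen complex evaluations. Let $n\to\infty$ and then $d\to\infty$. If $N=o(d^2)$, the best factor tends to $1$, so saddlepoint Monte Carlo is optimal, constant included. If $N/d^2\to\infty$, the best factor is $\frac12(1-12N/d^3)_++o(1)$, and we construct an unbiased estimator that attains it.

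The hard models are not two-round election tables. To cover these, we consider any fixed model whose tilted third cumulant is nonzero. The smallest relative variance of one draw, over all tilts and proposals, is then $\exp\{-(c+o(1))n^{1/3}\}$, where $c$ is given by a Chebyshev approximation problem.

## 1. Introduction and setting

### 1.1. Motivation

Voldoire, Chopin, Rateau and Ryder (2024) estimate the likelihood of aggregated data in three steps. They tilt the model so that the observation becomes its mean, write the likelihood as a Fourier integral, and sample that integral from a Gaussian proposal. Their theoretical result concerns the decay of the relative variance as the population size $n$ grows, for a multinomial model and a fixed number of draws.

Each step invites refinement. One could choose another tilt or proposal, use randomised quasi-Monte Carlo (RQMC), fit control variates, or accept some bias. We compute how much such refinements can gain, in two settings.

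In the first, the characteristic function is a black box and the estimator is arbitrary. This reflects a main attraction of the method, which is that it ignores the functional form of the model. In the second, the model is fully known and only the tilt and the proposal are tuned.

### 1.2. Formalization of the problem

An *instance* in dimension $d$ consists of:

- an integer matrix $A$ whose columns $a_j$ have differences that generate $\mathbb Z^d$;
- a probability vector $p$ with positive entries;
- observations $y_n\in\mathbb Z^d$ such that $y_n/n$ converges to an interior point of the convex hull of the columns.

The number of columns is arbitrary. The target is $f=\mathbb P(AX=y_n)$ for $X\sim\mathcal M(n,p)$ and $n$ large. Put
$$m(\zeta)=\sum_j p_j\exp(\zeta^\top a_j),\qquad \zeta\in\mathbb C^d .$$
For every tilt $\nu\in\mathbb R^d$, Fourier inversion gives
$$f=\int_{[-\pi,\pi]^d}\eta_\nu(z)\,dz,\qquad \eta_\nu(z)=(2\pi)^{-d}\operatorname{Re}\big\{m(\nu+iz)^n e^{-(\nu+iz)^\top y_n}\big\}. \tag{1}$$
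One draw of saddlepoint Monte Carlo therefore costs one evaluation of $m$. The saddlepoint $\nu_n$ solves $\nabla\log m(\nu_n)=y_n/n$, and we write $\Sigma_n=\nabla^2\log m(\nu_n)$.

An *$N$-evaluation estimator* receives $A$, $n$, $y_n$, $\nu_n$, $m(\nu_n)$ and $\Sigma_n$ for free. It then obtains the exact value of $m$ at up to $N$ points of $\mathbb C^d$. Each point may be random and may depend on earlier answers. Its output $\hat f$ is any measurable function of this information and of its own randomness. It has no other access to $p$, so further derivatives of $m$ must be paid for with evaluations.

### 1.3. Related works

Goodman, Lin and Morzfeld (2016) computed the variance constant of symmetrised Gaussian importance sampling for Laplace integrals. Proposition 1 below is the Fourier version of their formula, and serves only as our benchmark. They compare particular samplers, whereas we optimise over all estimators. Bilodeau, Stringer and Tang (2021) prove upper bounds for adaptive quadrature. Tang and Reid (2021) and Katsevich (2025) bound the error of the deterministic saddlepoint approximation in high dimension.

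The closest lower bounds concern the trace of a matrix observed through quadratic forms. Wimmer, Wu and Zhang (2014) find the exact optimum among linear, non-adaptive, unbiased estimators, and bounds up to constants for adaptive ones. Our target is nonlinear and our queries are complex, and we need exact constants against adaptive and biased competitors. Complex probes are known to reduce variance in trace estimation; see Meyer and Avron (2023).

Bornemann (2011) measures the cancellation in a one-dimensional Cauchy integral by an $L^1$ condition number, and minimises it over the radius, that is, the tilt. Proposition 3 concerns the analogous quantity for the real part of the integrand, in any fixed dimension, and finds the exact exponent at which it approaches one.

We also use several standard tools: Bakhvalov's average-case method, Gaussian conditioning under adaptive information (Traub et al., 1988), the trace inequality behind the bound of Welch (1974), and numerical differentiation by complex evaluations (Lyness and Moler, 1967; Squire and Trapp, 1998).

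Section 2 treats arbitrary estimators and Section 3 treats known models. All proofs are in the appendices.

## 2. The efficiency of saddlepoint Monte Carlo

### 2.1. The benchmark

Let $a$ be a column drawn with probabilities proportional to $p_je^{\nu_n^\top a_j}$. Let $M$ be the moment generating function of $\Sigma_n^{-1/2}(a-y_n/n)$. One evaluation of $M$ is equivalent to one of $m$. Near zero,
$$\log M(\zeta)=\tfrac12\zeta^\top\zeta+K_{3,n}(\zeta)+K_{4,n}(\zeta)+O(|\zeta|^5),$$
where $K_{j,n}$ is a real homogeneous polynomial of degree $j$. It has a limit $K_j$ as $n\to\infty$. With $Z\sim\mathcal N(0,I_d)$, define
$$\Psi=K_4-\tfrac12K_3^2,\qquad v=\operatorname{Var}\Psi(Z),$$
and define $\Psi_n$ and $v_n$ in the same way from the $K_{j,n}$.

Write $\varepsilon=n^{-1/2}$ and $\Omega=\Sigma_n^{1/2}[-\pi,\pi]^d$, and let $\gamma$ be the density of $Z$. The classical saddlepoint approximation is
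$$\tilde f=m(\nu_n)^ne^{-\nu_n^\top y_n}(2\pi n)^{-d/2}(\det\Sigma_n)^{-1/2}.$$
A change of variables in (1) gives
$$f=\tilde f\int W\gamma,\qquad W(z)=\mathbf 1\{\varepsilon z\in\Omega\}\,e^{|z|^2/2}\operatorname{Re}\{M(i\varepsilon z)^n\}.$$

Saddlepoint Monte Carlo averages $\tilde fW\gamma/q$ over $N$ independent draws from a proposal $q$. We take a defensive mixture (Hesterberg, 1995) of the two proposals of Voldoire et al.:
$$q=(1-n^{-3})\,\gamma+n^{-3}\,\mathrm{Unif}(\sqrt n\,\Omega). \tag{2}$$

**Proposition 1.** *On every instance, this estimator is unbiased and $n^2\operatorname{Var}(\hat f/f)\to v/N$.*

Some safeguard of this kind is needed, here and in Proposition 1 of Voldoire et al. Take $A=(0,1,2)$, $p=(0.49,0.02,0.49)$ and $y_n=n$. With $q=\gamma$, the relative second moment is, up to a polynomial factor,
$$\int_{-\pi}^{\pi}(0.02+0.98\cos z)^{2n}e^{0.49nz^2}dz,$$
which grows exponentially.

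### 2.2. The main result

Let $\lambda(N,d)$ be the infimum of the numbers $\lambda\ge0$ for which some $N$-evaluation estimator satisfies
$$\limsup_{n\to\infty}\;n^2\,\mathbb E\big(\hat f/f-1\big)^2\le\lambda\,\frac vN\quad\text{on every instance in dimension } d. \tag{3}$$
Let $\lambda_{\mathrm u}(N,d)$ be the same infimum over unbiased estimators. By Proposition 1, $\lambda\le\lambda_{\mathrm u}\le1$.

**Proposition 2.** *There is an absolute constant $C$ such that, for all $d\ge3$ and $N\ge1$:*

*(a)* $\ \lambda(N,d)\ge 1-3N/d^2-Cd^{-1/2}$;

*(b)* $\ \lambda(N,d)\ge\frac12(1-12N/d^3)-C(1/d+1/N)$;

*(c)* $\ \lambda_{\mathrm u}(N,d)\le\frac12(1-12N/d^3)_++C(1/d+d^2/N)$.

*Hence, as $d\to\infty$, both $\lambda(N,d)$ and $\lambda_{\mathrm u}(N,d)$ equal*
$$\begin{cases}1+o(1)&\text{if } N/d^2\to0,\\[3pt] \frac12\,(1-12N/d^3)_++o(1)&\text{if } N/d^2\to\infty.\end{cases}$$

Appendix B proves (a) and (b), and Appendix C proves (c). We add three comments.

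First, part (a) covers every proposal, tilt, RQMC design and control variate that can be built from the available information. With $o(d^2)$ evaluations, none of them gains even one percent on all instances once $d$ is large. They may still gain on particular instances.

Second, for $d^2\ll N\ll d^3$ the variance can be halved, and no more. The optimal factor then falls linearly, reaching zero at $N\sim d^3/12$. Requiring unbiasedness costs nothing in either regime.

Third, the limit in $n$ is taken first. The result says nothing about dimensions that grow with $n$, and we make no claim about the performance of our estimator at a given $n$.

### 2.3. Principle of the proof

We will see that $f/\tilde f=1+\mathbb E\Psi(Z)/n+o(1/n)$. An estimator must therefore learn two things: a trace of $K_4$ and a squared norm of $K_3$.

A complex evaluation returns two real numbers. For the trace, the second number is asymptotically useless, because the real part of a complex symmetric rank-one matrix has at most one positive eigenvalue. This gives (a).

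With $O(d^2)$ evaluations the trace can be computed, which leaves the norm of about $d^3/6$ cubic coefficients. Saddlepoint Monte Carlo makes one real measurement of this vector per evaluation, whereas two are possible. This explains the factor $\frac12$. The factor $1-12N/d^3$ is the gain from sampling $2N$ of the $d^3/6$ directions without replacement.

## 3. Application to ecological inference

### 3.1. Motivation

In a two-round election, $X$ is an $I\times J$ table and $Y$ lists its margins, with one redundant margin dropped per round. This is an instance whenever $p$ and the limiting vote shares are positive. Here $y_n$, $\nu_n$ and $\Sigma_n$ determine $p$, so no black-box lower bound is possible.

We can still ask how well the method performs when its tilt and proposal are tuned with full knowledge of the model. Voldoire et al. pose the question of the variance-minimising tilt, and propose the saddlepoint as a heuristic answer.

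### 3.2. The best tilt and proposal

Let $V_n(\nu)$ be the infimum, over all proposal densities that are positive wherever $\eta_\nu\ne0$, of the relative variance of one importance sampling draw for (1). Put
$$e_0=\max_{|x|\le1}|K_3(x)|,\qquad e_\star=\min_{\beta\in\mathbb R^d}\max_{|x|\le1}|K_3(x)-\beta^\top x| .$$
Chebyshev's theorem, applied on a line where $e_0$ is attained, gives $e_0/4\le e_\star\le e_0$.

**Proposition 3.** *On every instance with $K_3\neq0$, as $n\to\infty$,*
$$\frac{\log V_n(\nu_n)}{n^{1/3}}\to-\frac12\Big(\frac{\pi}{2e_0}\Big)^{2/3},\qquad \frac{\log\inf_{\nu\in\mathbb R^d} V_n(\nu)}{n^{1/3}}\to-\frac12\Big(\frac{\pi}{2e_\star}\Big)^{2/3}.$$

Appendix D gives the proof. We note three consequences.

First, the result covers every two-round instance except the $2\times2$ case in which all limiting shares equal $\frac12$. Indeed, the indicator of a candidate with share $t$ has third cumulant $t(1-t)(1-2t)$.

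Second, the saddlepoint is not the best tilt when $e_\star<e_0$. In dimension one, $e_\star=e_0/4$, and shifts of order $n^{-2/3}$ multiply the exponent by up to $4^{2/3}\approx2.52$.

Third, the variance that remains is due to the negative part of $\eta_\nu$. For large $n$, an average of independent draws is therefore negative with positive probability, whatever the tilt and proposal. Tuning these two cannot provide the almost sure nonnegativity assumed by the standard pseudo-marginal Metropolis algorithm.

## 4. Future work

Proposition 2 leaves open the window $N\sim\alpha d^2$. There we know only that the limit points of $\lambda$ lie between $\max(1-3\alpha,\frac12)$ and $1$. It would also be useful to find the optimal factor when each evaluation returns a gradient, as it does under automatic differentiation, and when the estimator is required to be nonnegative.

## Appendix A. Proof of Proposition 1

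In all the appendices, constants in estimates as $n\to\infty$ may depend on the instance and on $N$. Constants in estimates that involve only $d$ and $N$ are absolute.

There is a constant $c>0$ such that
$$|M(\theta+is)|\le M(\theta)e^{-c|s|^2}\qquad(\theta\in\mathbb R^d,\ |\theta|\le1,\ s\in\Omega). \tag{4}$$
To see this, put $z=\Sigma_n^{-1/2}s$. Then
$$1-|M(\theta+is)/M(\theta)|^2=\sum_{j,l}\pi_j\pi_l\{1-\cos z^\top(a_j-a_l)\},$$
where the tilted probabilities $\pi_j$ are bounded below. The differences $a_j-a_l$ generate $\mathbb Z^d$. So the sum vanishes on $[-\pi,\pi]^d$ only at zero, where its Hessian is positive definite, and (4) follows.

By (4), $|W|\gamma\le e^{-c|z|^2}$. Also $q\ge\gamma/2$ everywhere, and $q\ge c'n^{-3-d/2}$ on the support of $W$. Hence, for all fixed $k$ and $l$,
$$\int_{|z|>\log n}\big\{|W(z)|+n^k(1+|z|)^k\big\}^2\,\frac{\gamma^2}{q}\,dz=O(n^{-l}). \tag{5}$$

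Define the entire function
$$\Gamma(\zeta)=M(\zeta)e^{-\zeta^\top\zeta/2}-1=K_{3,n}(\zeta)+K_{4,n}(\zeta)+O(|\zeta|^5).$$
It is bounded on compact sets, uniformly in $n$. For $|z|\le\log n$ we have $W(z)=\operatorname{Re}\{(1+\Gamma(i\varepsilon z))^n\}$. Uniformly on this ball, therefore,
$$W(z)=\operatorname{Re}\big\{1+n\Gamma+\tfrac12n^2\Gamma^2\big\}(i\varepsilon z)+o(1/n)=1+\Psi_n(z)/n+o(1/n). \tag{6}$$

Now write $W\gamma/q=\gamma/q+(W-1)\gamma/q$. Under $q$, the first term has mean $1$ and variance at most $2n^{-3}$. Since $\gamma/q\le2$ and $\gamma/q\to1$ pointwise, (5), (6) and dominated convergence show that the first two moments of $n(W-1)\gamma/q$ tend to those of $\Psi(Z)$. This proves the proposition, together with
$$f/\tilde f=1+\mathbb E\Psi(Z)/n+o(1/n). \tag{7}$$
∎

## Appendix B. Proof of Proposition 2, lower bounds

### B.1. Reduction to polynomials

Fix $j\in\{3,4\}$ and let $P$ be a real homogeneous polynomial of degree $j$. Put $\Psi_P=-P^2/2$ if $j=3$, and $\Psi_P=P$ if $j=4$. Let $\Phi(P)$ and $v(P)$ be the mean and variance of $\Psi_P(Z)$. A *rule* $\hat\Phi$ is a deterministic function of $N$ adaptive evaluations of $P$ at points of $\mathbb C^d$.

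**Lemma 1.** *For every random $P$, every positive weight $w$ with $\mathbb E[w(P)v(P)]<\infty$, and every $H<\infty$,*
$$\inf_{\hat\Phi}\mathbb E\min\big\{w(P)(\hat\Phi-\Phi(P))^2,\,H\big\}\le\frac{\lambda(N,d)}N\,\mathbb E[w(P)v(P)].$$

*Proof.* There is a symmetric law on $\{-4,\dots,4\}$ with positive masses, variance $1$ and fourth moment $3$. To build it, start from the masses $(1,2,6,2,1)/12$ on $\{-2,\dots,2\}$ and add small masses at $\pm3,\pm4$. Then restore the moments of order $0,2,4$ by adjusting the masses at $0,\pm1,\pm2$, which is a Vandermonde system.

Let the columns of $A$ be the points of $\{-4,\dots,4\}^d$, and take $y_n=0$. Let $m_0$ be the moment generating function of the product law. For $\tau>0$ set
$$m(\zeta)=m_0(\zeta)+\tau P(\sinh\zeta_1,\dots,\sinh\zeta_d).$$
This is a real linear combination of the functions $e^{\zeta^\top a}$, where $a$ ranges over the columns. Call $P$ *admissible* if all its coefficients are positive. Every $P$ is admissible once $\tau$ is small enough.

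We have $\log m(\zeta)=\frac12\zeta^\top\zeta+\tau P(\zeta)+O(|\zeta|^5)$. An admissible $P$ thus defines an instance with
$$\nu_n=0,\qquad m(\nu_n)=1,\qquad \Sigma_n=I_d,\qquad \Psi=\tau^{5-j}\Psi_P.$$
The free information does not depend on $P$, and each evaluation of $m$ requires one evaluation of $P$.

Take an estimator that satisfies (3) with constant $\lambda$, and extend it arbitrarily to answers that come from no instance. Then $\hat\Phi_n=n\tau^{j-5}(\hat f/\tilde f-1)$ is a mixture of rules. By (3) and (7), for each admissible $P$,
$$\limsup_n\mathbb E[(\hat\Phi_n-\Phi(P))^2\mid P]\le\lambda v(P)/N.$$
The truncated loss is bounded, so the reverse Fatou lemma bounds the infimum in the statement by
$$\lambda\,\mathbb E[wv]/N+H\,\mathbb P(P\text{ is not admissible}).$$
Let $\tau\to0$ and $\lambda\downarrow\lambda(N,d)$. ∎

Each evaluation of $P$ gives two real linear measurements of its coefficients. The following standard lemma handles adaptivity.

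**Lemma 2.** *Let $x\in\mathbb R^D$ be random. Suppose we observe $u_1^\top x,\dots,u_k^\top x$, where each $u_l$ is a function of the earlier answers.*

*(i) If $x$ is Gaussian, its conditional law is the same as if the realised $u_l$ had been fixed in advance.*

*(ii) If $x$ has a radial density and the $u_l$ are orthonormal, then $(u_1^\top x,\dots,u_k^\top x,|x|)$ has the law of $(x_1,\dots,x_k,|x|)$.*

*Proof.* Part (i) follows by induction, since $u_l$ is fixed given the past. For (ii), continue with orthonormal measurements until $k=D$. The map from $x$ to the answers preserves the norm, and by (i) it preserves the standard Gaussian law. It therefore preserves every law with a radial density. ∎

### B.2. Proof of (a)

Write $P(z)=\langle Q,z^{\otimes4}\rangle$, where $Q$ is a real symmetric tensor and the inner product is the Frobenius one. Let $F$ be the symmetric tensor of $(z^\top z)^2$. Then
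$$\langle Q,F\rangle=\sum_{k,l}Q_{kkll},\qquad \Phi(P)=3\langle Q,F\rangle,\qquad \kappa:=|F|^2=d(d+2)/3 .$$
We may assume $N<\kappa$, since otherwise (a) is trivial.

Evaluations at $\zeta_1,\dots,\zeta_N$ reveal $\langle Q,u\rangle$ for all $u$ in the space
$$\mathcal V=\Big\{\operatorname{Re}\sum_{l=1}^N\alpha_l\zeta_l^{\otimes4}:\alpha\in\mathbb C^N\Big\}.$$
We claim that, whatever the points,
$$\langle u,F\rangle^2\le N|u|^2\qquad(u\in\mathcal V). \tag{8}$$
View $u$ as a symmetric $d^2\times d^2$ matrix. Its trace is $\langle u,F\rangle$. Write $\sqrt{\alpha_l}\,\zeta_l\otimes\zeta_l=g_l+ih_l$ with $g_l,h_l$ real. Then
$$u=\sum_lg_lg_l^\top-\sum_lh_lh_l^\top,$$
which has at most $N$ positive eigenvalues. By Cauchy–Schwarz, its trace is at most $\sqrt N|u|$. The same holds for $-u$, which proves (8).

Take the prior $Q=Q_0+\xi F$, where $Q_0$ is a standard Gaussian symmetric tensor and $\xi$ is an independent centred Gaussian of variance $\sqrt d$. By Lemma 2(i), the posterior law of $\langle Q,F\rangle$ is Gaussian, with variance $\min_{u\in\mathcal V}\operatorname{Var}\langle Q,F-u\rangle$. Put $t=\langle u,F\rangle$. By (8),
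$$\begin{aligned}
\operatorname{Var}\langle Q,F-u\rangle&=\kappa-2t+|u|^2+\sqrt d\,(\kappa-t)^2\\
&\ge\kappa-N+\frac{(t-N)^2}N+\sqrt d\,(\kappa-t)^2\\
&\ge\kappa-N+\frac{(\kappa-N)^2}{N+d^{-1/2}}\;\ge\;\frac{\kappa(\kappa-N)}{N+d^{-1/2}}.
\end{aligned}$$
The posterior variance of $\Phi(P)$ is thus always at least
$$\sigma^2=\frac{d^2(d+2)^2(1-N/\kappa)}{N+d^{-1/2}} .$$

Apply Lemma 1 with $w=1$. Among intervals of a given length, the centred one has the largest Gaussian mass. The left side of the lemma is therefore at least $\mathbb E\min(\sigma^2Z_1^2,H)$, which tends to $\sigma^2$ as $H\to\infty$. On the right side,
$$\mathbb Ev(P)\le\mathbb E|Z|^8+\sqrt d\,\operatorname{Var}|Z|^4=d(d+2)\big\{(d+4)(d+6)+8\sqrt d\,(d+3)\big\}.$$
Hence
$$\lambda(N,d)\ge \frac{N\sigma^2}{\mathbb Ev(P)}\ge(1-N/\kappa)\{1-O(d^{-1/2})\}.$$
Since $N/\kappa\le3N/d^2$, this proves (a). ∎

### B.3. Proof of (b)

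Let $D=\binom d3$. We may assume $2N<D$, since otherwise (b) is trivial. Take
$$P(z)=\sum_{|s|=3}x_s\prod_{k\in s}z_k,\qquad S=|x|^2,$$
so that $\Phi(P)=-S/2$. Give $x$ a uniform direction and, independently, let $\log S$ be uniform on $[0,\ell]$.

With $w=4/S^2$, the loss is $(\hat S/S-1)^2$, where $\hat S=-2\hat\Phi$. Clipping $\hat S$ to $[1,e^\ell]$ does not increase the loss and bounds it by $e^{2\ell}$. For $H=e^{2\ell}$ we may therefore ignore the truncation in Lemma 1.

Orthonormalise the measurements, adding some if necessary so that there are exactly $2N$. By Lemma 2(ii), we may suppose that the answers are $x_1,\dots,x_{2N}$. Their squared norm is $SB$, where $B\sim\mathrm{Beta}(N,D/2-N)$ is independent of $S$. Their direction is independent of $(S,B)$. The Bayes rule thus has the form $\hat S=SB\,g(\log SB)$.

For $e^{-\ell}<b_0<1$, its risk is
$$\frac1\ell\int\mathbb E\big[(Bg(t)-1)^2\mathbf 1\{0\le t-\log B\le\ell\}\big]dt\;\ge\;\Big(1+\frac{\log b_0}{\ell}\Big)\min_{g\in\mathbb R}\mathbb E\big[(Bg-1)^2\mathbf 1\{B\ge b_0\}\big],$$
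where we kept only $t\in[0,\ell+\log b_0]$. As $\ell\to\infty$ and then $b_0\to0$, the right side tends to
$$1-\frac{(\mathbb EB)^2}{\mathbb EB^2}=\frac{1-2N/D}{N+1}.$$

For the other side of Lemma 1, average first over the direction of $x$ and then over $Z$:
$$\mathbb E[wv]=\mathbb E\frac{P(Z)^4}{S^2}-1=\frac3{D(D+2)}\sum_{s,s'}3^{|s\cap s'|}-1\le2+O(1/d).$$
The last step holds because two independent uniform triples meet with probability at most $9/d$. Lemma 1 now gives
$$\lambda(N,d)\ge\frac N{N+1}\cdot\frac{1-2N/D}{2+O(1/d)}.$$
Since $D=\frac{d^3}{6}\{1+O(1/d)\}$, this proves (b). ∎

## Appendix C. Proof of Proposition 2, upper bound

Since $\lambda_{\mathrm u}\le1$, we may assume that $\omega=1/d+d^2/N$ is below a small absolute constant. We first estimate $\mu_n=\mathbb E\Psi_n(Z)$ from exact derivatives of $\Gamma$. We then replace derivatives by evaluations, and finally remove all bias.

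### C.1. An estimator based on derivatives

Write $K_{3,n}(z)=T(z,z,z)$ with $T$ symmetric. Draw a uniformly random orthonormal basis $o_1,\dots,o_d$, and put $T_{jkl}=T(o_j,o_k,o_l)$. By Wick's formula,
$$\mu_n=\tfrac18\Delta^2\Gamma(0)-3|T|^2-\tfrac92\sum_l\Big(\sum_jT_{jjl}\Big)^2=\mu'-18\sum_{j<k<l}T_{jkl}^2 .$$
Here $\mu'$ is a polynomial of degree two in $\Delta^2\Gamma(0)$ and the entries $T_{jjl}$.

Let $b=\lceil(d-2)/3\rceil\le d/3$. Any $r$ triples of indices contain at least $3r/(d-2)\ge r/b$ distinct pairs. By Hall's theorem, we can assign each triple to one of its pairs so that no pair receives more than $b$ triples. Fix such an assignment. For a pair $e=\{j,k\}$, let $x_e\in\mathbb R^b$ list the entries $T_{jkl}$ assigned to it, padded with zeros.

Fix $1\le L\le b$. Independently for each $e$, draw a uniformly random orthonormal family $h_{e,1},\dots,h_{e,L}$ in $\mathbb R^b$. Set
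$$\hat\mu=\mu'-18\,\frac bL\sum_e\sum_{r=1}^L(h_{e,r}^\top x_e)^2 .$$

**Lemma 3.** *For $d\ge5$, we have $\mathbb E\hat\mu=\mu_n$ and*
$$\operatorname{Var}\hat\mu\le\frac{2(1-L/b)}{Ld^2}\,v_n.$$

*Proof.* Given the basis, the inner sum is $|x_e|^2$ times a $\mathrm{Beta}(L/2,(b-L)/2)$ variable, which we read as $1$ when $L=b$. The conditional mean of $\hat\mu$ is thus $\mu_n$, and
$$\operatorname{Var}\hat\mu=324\,\frac{2(b-L)}{L(b+2)}\sum_e\mathbb E|x_e|^4. \tag{9}$$

Given $o_j$ and $o_k$, the vector $(T_{jkl})_{l\ne j,k}$ is uniform on a sphere of $\mathbb R^{d-2}$ with radius at most $|T(o_j,o_k,\cdot)|$. Therefore
$$\mathbb E|x_e|^4\le\frac{b(b+2)}{d(d-2)}\,\mathbb E|T(o_1,o_2,\cdot)|^4\le\frac{b(b+2)}{d(d-2)}\cdot\frac{\mathbb E|T(Z,Z',\cdot)|^4}{d(d+2)(d^2-1)}, \tag{10}$$
where $Z'$ is an independent copy of $Z$. For the second inequality, obtain $o_1$ and $o_2$ by normalising $Z$ and the component of $Z'$ orthogonal to $Z$. The two lengths are independent of each other and of the directions, with fourth moments $d(d+2)$ and $d^2-1$. By Jensen's inequality, restoring the parallel component of $Z'$ can only increase the fourth moment.

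Put $\Theta_{jk,lr}=\sum_sT_{jks}T_{lrs}$ and $\chi=|\Theta|^2$, which does not depend on the basis. Wick's formula expands $\mathbb E|T(Z,Z',\cdot)|^4$ into nine terms. One equals $|T|^4$ and six equal $\chi$. The other two equal $\sum\Theta_{jk,lr}\Theta_{jr,lk}$, which is at most $\chi$ by Cauchy–Schwarz. Inserting this into (9) and (10),
$$\operatorname{Var}\hat\mu\le\frac{324\,b(b-L)}{L\,d(d+1)(d^2-4)}\big(|T|^4+8\chi\big)\le\frac{36(1-L/b)}{Ld^2}\big(|T|^4+8\chi\big).$$

On the other hand, $v_n$ is at least the squared norm of the degree-six Hermite component of $\Psi_n$, to which $K_{4,n}$ does not contribute. That squared norm is
$$\tfrac14\sum_{\pi\in\mathfrak S_6}\langle T\otimes T,\pi(T\otimes T)\rangle=\tfrac14\big(72|T|^4+648\chi\big)=18\big(|T|^4+9\chi\big).$$
Indeed, $72$ permutations preserve or exchange the two triples of indices, and each of the other $648$ contributes $\chi$. Comparing the last two displays proves the lemma. ∎

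### C.2. Two measurements per evaluation

Let $\delta=1/(10n)$ and $\mathbb D=\{\zeta:\max_k|\zeta_k|\le\frac12\}$. Let $G$ be holomorphic near $\mathbb D$, bounded on $\mathbb D$ by a constant, and without Taylor terms of degree below three. The function $\Gamma$ is of this kind.

Forward differences with step $\delta$ give any mixed directional derivative of $G$ at zero, of order at most four, with error $O(\delta)$ and at most $16$ evaluations. So $\Delta^2\Gamma(0)$ and all the $T_{jjl}$ cost $O(d^2)$ evaluations in total.

For $u=o_j+o_k$ and bounded $h\in\mathbb C^d$,
$$2\delta^{-4}\{G(\delta u+\delta^2h)-G(\delta u)\}=\partial_u^2\partial_hG(0)+O(\delta). \tag{11}$$
Indeed, the second derivatives of $G$ are $O(\delta)$ between the two points. The difference in braces is therefore $\delta^2\partial_hG(\delta u)+O(\delta^5)$, and $\partial_hG(\delta u)=\frac12\delta^2\partial_u^2\partial_hG(0)+O(\delta^3)$.

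For $G=\Gamma$ and $h=h'+ih''$, the derivative in (11) is $6T(u,u,h')+6iT(u,u,h'')$. Once $\Gamma(\delta u)$ is known, one evaluation thus yields two real measurements. Moreover,
$$2T(o_j,o_k,h')=T(u,u,h')-T(o_j,o_j,h')-T(o_k,o_k,h'),$$
and each $h_{e,r}^\top x_e$ has the form $T(o_j,o_k,h')$ with $|h'|\le1$.

It follows that $\hat\mu$ is a polynomial of degree two, with bounded coefficients, in finitely many numbers $\Lambda(\Gamma)$. Each functional $\Lambda$ is the real or imaginary part of a derivative at zero. Each has a finite-difference version with $\Lambda_\delta(G)=\Lambda(G)+O(\delta)$. Computing all the $\Lambda_\delta(\Gamma)$ takes $\binom d2\lceil L/2\rceil+O(d^2)$ evaluations.

### C.3. Removing the bias

Draw $U$ uniformly on the torus $\{|U_k|=1 \text{ for all } k\}$, and set
$$G(\zeta)=\Gamma(U)\sum_{\alpha\in\mathbb N^d,\ |\alpha|\ge3}U^{-\alpha}\zeta^\alpha .$$
This geometric series is known in closed form after one evaluation, and it satisfies the conditions of C.2. By Cauchy's formula, its Taylor coefficients are unbiased for those of $\Gamma$. Let $G'$ be an independent copy of $G$.

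For each functional, put
$$\hat\Lambda=\Lambda_\delta(\Gamma)+\Lambda(G)-\Lambda_\delta(G),$$
and define $\hat\Lambda'$ in the same way from $G'$. Given the random directions, the two families are independent, unbiased for the $\Lambda(\Gamma)$, and within $O(\delta)$ of them. In $\hat\mu$, replace each linear term $\Lambda(\Gamma)$ by $\hat\Lambda$, and each product $\Lambda_1(\Gamma)\Lambda_2(\Gamma)$ by $\hat\Lambda_1\hat\Lambda_2'$. The result $\tilde\mu$ satisfies
$$\mathbb E\tilde\mu=\mu_n,\qquad\tilde\mu=\hat\mu+O(1/n). \tag{12}$$

It remains to estimate the remainder in (7). Let $G_{\le r}$ be the Taylor polynomial of $G$ of degree $r$. Put
$$\Gamma_r=G_{\le r}+\mathbf 1_{\mathbb D}\,(\Gamma-G),$$
and define $\Gamma'_r$ likewise from $G'$. At every point of $\mathbb C^d$, $\Gamma_r$ is unbiased for the Taylor polynomial of $\Gamma$ of degree $r$. It grows at most polynomially, and $\Gamma_r-\Gamma=O(|\zeta|^{r+1})$ on $\mathbb D$. The control variate
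$$W_0(z)=\operatorname{Re}\big\{1+n\Gamma_4+\tfrac12n^2\Gamma_3\Gamma'_3\big\}(i\varepsilon z)$$
therefore has mean exactly $1+\Psi_n(z)/n$. By (6), $W-W_0=o(1/n)$ uniformly over $|z|\le\log n$ and over the two torus draws.

Finally, draw $Z_q$ independently from the proposal (2), evaluate $M(i\varepsilon Z_q)$, and return
$$\hat f=\tilde f\left[1+\frac{\tilde\mu}n+\{W(Z_q)-W_0(Z_q)\}\frac{\gamma(Z_q)}{q(Z_q)}\right].$$
The last term in the bracket has mean $f/\tilde f-1-\mu_n/n$, so $\hat f$ is unbiased. By (5) and the uniform bound on $W-W_0$, that term has second moment $o(n^{-2})$. Lemma 3 and (12) give
$$\limsup_n\,n^2\operatorname{Var}(\hat f/f)\le\frac{2(1-L/b)}{Ld^2}\,v. \tag{13}$$

The total number of evaluations is at most $\binom d2\lceil L/2\rceil+C_0d^2$, with $C_0$ absolute. Choose
$$L=\min\Big\{b,\ 2\Big\lfloor(N-C_0d^2)\Big/\tbinom d2\Big\rfloor\Big\}.$$
If $L=b$, the bound in (13) is zero. Otherwise $Ld^2=4N\{1+O(\omega)\}$ and $L/b=(12N/d^3)\{1+O(\omega)\}<1$. The bound is then at most $\{\frac12(1-12N/d^3)_++O(\omega)\}\,v/N$, which proves (c). ∎

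## Appendix D. Proof of Proposition 3

By Cauchy–Schwarz, the best proposal is proportional to $|\eta_\nu|$. Hence
$$V_n(\nu)=\Big(\frac1f\int|\eta_\nu|\Big)^2-1=4\rho(1+\rho),$$
where $\rho$ is the integral of the negative part of $\eta_\nu/f$. With $\theta=\Sigma_n^{1/2}(\nu-\nu_n)$,
$$\rho=\frac{\tilde f}{f}\Big(\frac n{2\pi}\Big)^{d/2}\int_\Omega\big[\operatorname{Re}\{M(\theta+is)^n\}\big]_-\,ds .$$
Polynomial factors in $n$ do not affect the limits we seek. Taylor's formula gives, uniformly for bounded $\beta$ and $x$,
$$n\log M(n^{-2/3}\beta+in^{-1/3}x)=-\tfrac12n^{1/3}|x|^2+i\{\beta^\top x-K_3(x)\}+o(1). \tag{14}$$
Put $r_\star=\{\pi/(2e_\star)\}^{1/3}$, and let $\beta_\star$ attain $e_\star$.

**Upper bound.** Fix $r<r_\star$ and take $\theta=n^{-2/3}r^2\beta_\star$. For $|x|\le r$, the phase in (14) has modulus at most $r^3e_\star+o(1)<\pi/2$, so the integrand has no negative part there.

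For $r\le|x|\le r'$, with $r'$ fixed, (14) bounds the integrand by $2\exp(-n^{1/3}r^2/2)$. For $|x|>r'$, the same bound follows from (4) if $r'$ is large enough, because $M(\theta)^n\to1$. Thus $\limsup n^{-1/3}\log\rho\le-r^2/2$, and we let $r\uparrow r_\star$.

**Lower bound.** Let $(\theta_n)$ be any sequence. We show that $\liminf n^{-1/3}\log\rho\ge-r_\star^2/2$. After passing to subsequences, there are three cases.

*Case 1: $n^{2/3}\theta_n\to\beta$.* Fix $r>r_\star$. By the definition of $e_\star$,
$$\max_{|x|\le r}|\beta^\top x-K_3(x)|\ge r^3e_\star>\pi/2.$$
The phase is continuous and vanishes at zero. So its cosine is bounded above by a negative constant on some small ball inside $\{|x|<r\}$. By (14), $\liminf n^{-1/3}\log\rho\ge-r^2/2$, and we let $r\downarrow r_\star$.

*Case 2: $\theta_n\to0$ and $n^{2/3}|\theta_n|\to\infty$.* Let $s$ lie within $1/n$ of $\pi\theta_n/(n|\theta_n|^2)$. Then $|s|=O(1/(n|\theta_n|))=o(n^{-1/3})$. Expand $\log M$ to second order about the real point $\theta_n$, using $\log M(\theta_n)\ge0$ and $\nabla\log M(\theta_n)=\theta_n+O(|\theta_n|^2)$. This gives
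$$\operatorname{Im}\,n\log M(\theta_n+is)=\pi+o(1),\qquad\operatorname{Re}\,n\log M(\theta_n+is)\ge-o(n^{1/3}).$$
Hence $\rho\ge\exp\{-o(n^{1/3})\}$.

*Case 3: $|\theta_n|$ is bounded away from zero.* The function $M$ is convex, with $M(0)=1$, $\nabla M(0)=0$ and $\nabla^2M(0)=I_d$. So $M(\theta_n)\ge1+c$ for some $c>0$. The vector $AX$ takes at most $(Cn)^d$ values, and one of them, say $y'$, has probability at least $(Cn)^{-d}$ under the tilt $\nu$. Integrating $\eta_\nu(z)$ against $\cos z^\top(y'-y_n)$ gives
$$\int|\eta_\nu|\ge\frac{m(\nu)^ne^{-\nu^\top y_n}}{2(Cn)^d}\ge\frac{M(\theta_n)^n}{2(Cn)^d}\,f,$$
where we used $f\le m(\nu_n)^ne^{-\nu_n^\top y_n}$. So $\rho\to\infty$.

This proves the second limit. For the first, take $\theta=0$ in the upper bound and in Case 1, with $e_0$ in place of $e_\star$. ∎
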